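\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\step}[1]{\par\smallskip\textit{#1}}

\title{An $\eps$-Tight Lower Bound for Ollivier--Ricci Curvature\\
in Near-Linear Time on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ollivier--Ricci curvature (ORC) requires one optimal transport problem per edge, so it is often replaced by a cheaper lower bound. The residual-shell bound of Gu, Zhang and Sun covers $k$-hop random walks, but it has no accuracy guarantee. Like the recent exact minimum-cut method, it can also take quadratic total time on a planar graph. We give a randomized lower bound that lies within any prescribed $\eps$ of the ORC. For every fixed $k$ and $\eps$, it is evaluated at any pair of vertices in polylogarithmic time, after near-linear preprocessing, on every graph class of bounded expansion. No bound on the degrees is needed. On nowhere dense classes, all edges are handled in almost-linear time, and extending this to any other subgraph-closed class would give almost-linear triangle detection. For $1$-hop walks, the dependence on $1/\eps$ is polynomial, and all $m$ edges of an arbitrary graph of degeneracy $\lambda$ are handled in time $\Ot(\min\{\lambda^3m,\,m^{1.843}\})$.
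\end{abstract}

\section{Introduction}
Ollivier--Ricci curvature (ORC) \cite{ollivier} measures whether random walks started at two vertices are closer, in Wasserstein distance, than the vertices themselves. It is used to locate bottlenecks and communities in networks. Such applications need the curvature of every edge, and the resulting transport problems are expensive. This has motivated lower bounds that are easier to evaluate.

Jost and Liu \cite{jostliu} and Kang and Park \cite{kangpark} gave explicit bounds for $1$-hop walks. Gu, Zhang and Sun \cite{gzs} obtained the residual-shell lower bound (RS-LB), which applies to $k$-hop walks and matches mass greedily in order of distance. For $1$-hop walks, Micaletto and Nigrelli \cite{mn} compute two-sided bounds on all $m$ edges in time $O(a\,m\,d_{\max})$, where $a$ is the arboricity and $d_{\max}$ the maximum degree. Micaletto \cite{micaletto} reduced exact ORC to one minimum cut per edge. With fast flow algorithms \cite{flow}, an edge then costs time almost linear in the adjacency lists of its two neighborhoods. Sublinear algorithms have also been studied, given query access to the distances. DasGupta, Grigorescu and Mukherjee \cite{dgm} reach additive error $1/2+\eps$ with constantly many queries, under degree restrictions. Beretta and Rubinstein \cite{br} reach any fixed additive error in time slightly subquadratic in the support size.

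Two difficulties remain. First, the bounds above cannot be tuned to a prescribed accuracy; RS-LB can be off by $1/2$ on six vertices. Second, the accurate methods, and RS-LB as well, spend at least the size of the two neighborhoods on each edge. One vertex of linear degree therefore makes the total cost quadratic, however sparse the graph is.

In this paper we remove both difficulties on sparse graphs. We cover the distance shells by complete bipartite blocks and thin each block to an expander. The transport cost is then determined, up to $\eps$, by the matching number of a graph of small degree, which can be estimated without building the graph or the two measures. For every $k$, this gives a lower bound within $\eps$ of the ORC whose cost per pair does not depend on the sizes of the neighborhoods (Theorem~\ref{thm:main}). The total time is near-linear on planar and minor-free graphs, and almost linear on all nowhere dense classes (Corollary~\ref{cor:classes}). For $k=1$, a second method is near-linear on all graphs of bounded degeneracy and truly subquadratic on all graphs (Theorem~\ref{thm:onehop}). To our knowledge, no subquadratic guarantee for all edges at arbitrary accuracy was previously available in any of these settings. Unlike RS-LB, our algorithms are randomized and may fail with polynomially small probability.

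\section{Preliminaries}

\paragraph{Graph theory.}
Let $G=(V,E)$ be simple and connected, with $n\geqslant2$ vertices and $m$ edges. Write $d$ for the hop distance and $\mathcal N_k(x)=\{u:d(u,x)\leqslant k\}$. Edge weights $w_{uv}>0$ affect the random walk but not $d$. The \emph{degeneracy} $\lambda$ is the least integer such that every subgraph has a vertex of degree at most $\lambda$. Removing such vertices one at a time orients $G$ with out-degrees at most $\lambda$, in linear time. We write $\mat(H)$ for the size of a maximum matching of a graph $H$, and $[D]=\{1,\dots,D\}$.

Fix an integer $D\geqslant1$ and a linear order $\prec$ on $V$. Let $G_h$ be the subgraph induced by $\{v:v\succeq h\}$. Let $\ell(v,h)$ be the distance from $v$ to $h$ in $G_h$, or $\infty$ if there is no such path. The \emph{hubs} of $v$ and the \emph{$D$-width} of the order are
\[
L(v)=\{h:\ell(v,h)\leqslant D\},\qquad \chi=\max_v|L(v)|.
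\]
The least $D$-width of an order is the weak $D$-coloring number of $G$ \cite{ky}. The smaller endpoint of an edge is a hub of the larger one, so $m\leqslant\chi n$. We always have $d(u,v)\leqslant\ell(u,h)+\ell(v,h)$. Taking for $h$ the smallest vertex of a shortest path gives the standard identity
\begin{equation}\label{eq:hub}
d(u,v)=\min_{h\in L(u)\cap L(v)}\bigl(\ell(u,h)+\ell(v,h)\bigr)\qquad\text{if }d(u,v)\leqslant D.
\end{equation}

A graph class has \emph{bounded expansion} if and only if, for each $D$, its weak $D$-coloring numbers are bounded. Examples are planar graphs and all classes excluding a minor or a topological minor. A class is \emph{nowhere dense} if, for each $r$, some complete graph has no subdivision with paths of length at most $r$ that is a subgraph of a member. See \cite{sparsity} for both notions.

\paragraph{Ollivier--Ricci curvature.}
Let $P(u,v)=w_{uv}/\sum_{v'\sim u}w_{uv'}$ for $u\sim v$, and $P(u,v)=0$ otherwise. For $k\geqslant1$ and $\alpha\in[0,1)$, put $\mu_x^k=\alpha\delta_x+(1-\alpha)P^k(x,\cdot)$. The Wasserstein distance $W_1(\mu,\nu)$ is the minimum of $\sum_{u,v}d(u,v)\pi(u,v)$ over the couplings $\pi$ of $\mu$ and $\nu$.

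\begin{definition}
The ORC of two distinct vertices is
\[
\kappa(x,y)=1-\frac{W_1(\mu_x^k,\mu_y^k)}{d(x,y)}.
\]
For $\eps\in(0,1/2]$, a number $\hat\kappa$ is an \emph{$\eps$-tight lower bound} if $\kappa(x,y)-\eps\leqslant\hat\kappa\leqslant\kappa(x,y)$.
\end{definition}

The theorem of \cite{gzs} states that $W_1(\mu_x^k,\mu_y^k)\leqslant\sum_{r=0}^l r\,m_r+\bar rR_l$. Here a partial plan moves mass $m_r$ within the shell of pairs at distance $r$, and the remaining mass $R_l$ travels at most $\bar r$. RS-LB is the resulting bound on $\kappa$ when the shells are filled greedily.

By linear programming duality and total unimodularity,
\begin{equation}\label{eq:dual}
W_1(\mu,\nu)=\max\Bigl\{\sum_vf(v)\bigl(\nu(v)-\mu(v)\bigr):\ f:V\to\mathbb Z\text{ is $1$-Lipschitz}\Bigr\}.
\end{equation}
If both measures live on a set of diameter at most $D$, we may take $0\leqslant f\leqslant D$ on that set. Changing one measure within the set by $\tau$ in total variation then changes $W_1$ by at most $D\tau$.

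\paragraph{Algorithmic tools.}
We use a word RAM that can draw uniform random integers. The weights and $\alpha$ are rationals with $O(\log n)$ bits, and $\Ot$ hides an absolute power of $\log(n/\eps)$. We rely on three published results.

\begin{itemize}
\item[(T1)] \emph{Expanders} (Margulis, Gabber and Galil; see \cite[Section~8]{hlw}). For every $s\geqslant1$ there is an $8$-regular multigraph $\Gamma_s$ on $\mathbb Z_s^2$ whose neighbors are computed by $O(1)$ operations modulo $s$. Adding its neighbors to a set of at most $s^2/2$ vertices enlarges the set by a factor of at least $1+c$, where $c>0$ is absolute. Hence there is an absolute $C$ such that, for $\eta\leqslant1/2$, any two sets of at least $\eta s^2$ vertices are within distance $C\log(1/\eta)$.

\item[(T2)] \emph{Matching size} (Yoshida, Yamamoto and Ito \cite{yyi}). Let $H$ have $n_H$ vertices and degrees at most $\Delta$, and let $\theta\leqslant1/2$. With probability at least $2/3$, one can estimate $\mat(H)$ within $\theta n_H$ using $(\Delta/\theta)^{O(1/\theta^2)}$ uniform vertex samples and neighbor queries. The time is the same, up to a power of $\log n_H$.

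\item[(T3)] \emph{Orders}. Fix $D$. On a class of bounded expansion, an order of $D$-width $O(1)$ can be computed in time $O(n)$ \cite{dvorak}. On a nowhere dense class, for every $\delta>0$, an order of $D$-width $O(n^\delta)$ can be computed in time $O(n^{1+\delta})$ \cite{gks}.
\end{itemize}

\section{Bounds for Ollivier--Ricci Curvature}

\subsection{$k$-hop random walks}
The plan is to express transport as a matching problem and then discard almost all of its edges. Fix $D>2k$, an order of $D$-width $\chi$, and distinct vertices $x,y$ with $d(x,y)\leqslant D-2k$. Then $\mathcal N_k(x)\cup\mathcal N_k(y)$ has diameter at most $D$. For edges, $D=2k+1$ suffices.

We first split the measures into equal atoms. Let $Z=\lceil16D(kn+1)/\eps\rceil$. Round the entries of $ZP$ down, and give the deficit of each row to one neighbor. This yields a nonnegative integer matrix $Q$, supported on edges, with row sums $Z$. Put
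\begin{equation}\label{eq:atoms}
N=Z^{k+1},\qquad n_x(u)=\lfloor\alpha Z\rfloor Z^k\delta_x(u)+\bigl(Z-\lfloor\alpha Z\rfloor\bigr)Q^k(x,u).
\end{equation}
Let $X$ be a set of $N$ atoms, of which $n_x(u)$ are located at $u$. Define a disjoint set $Y$ from $n_y$ in the same way. We apply functions on $V$ to atoms through their locations.

The \emph{layered shell graph} $H$ is bipartite, with sides $X\times[D]$ and $Y\times[D]$, and
\[
(p,i)\sim(q,j)\quad\Longleftrightarrow\quad d(p,q)\leqslant j-i.
\]
This is a form of the unfolded graph of Kao, Lam, Sung and Ting \cite{klst}. Its relation to $W_1$, proved in Step~1 below for completeness, is essentially \cite[Theorem~1]{micaletto}. For $h\in V$ and $t\in[D]$, define the \emph{block} with sides
\begin{align*}
X_{h,t}&=\{(p,i)\in X\times[D]:\ i+\ell(p,h)\leqslant t\},\\
Y_{h,t}&=\{(q,j)\in Y\times[D]:\ t+\ell(q,h)\leqslant j\}.
\end{align*}
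For $k=1$, blocks of pairs with a common neighbor are used in \cite{micaletto}. The point of using hubs is that each vertex lies in few blocks.

Let $\eta=\eps/(64\chi D^2)$. For each block with two nonempty sides, let $s$ be the least integer with $s^2\geqslant\max\{|X_{h,t}|,|Y_{h,t}|\}$, and choose an injection of each side into $\mathbb Z_s^2$. Join two vertices on opposite sides if their images are within distance $C\log(1/\eta)$ in $\Gamma_s$. The \emph{thinned shell graph} $H'$ has the vertices of $H$ and the edges obtained from all the blocks.

\begin{theorem}[Thinned-shell bound]\label{thm:main}
In this setting, the following statements hold.
\begin{enumerate}
\item[(i)] The graph $H'$ has maximum degree $(D\chi/\eps)^{O(1)}$, and $U=D-\mat(H')/N+\eps/8$ satisfies
\begin{equation}\label{eq:main}
U-\frac{3\eps}{8}\leqslant W_1(\mu_x^k,\mu_y^k)\leqslant U.
\end{equation}
In particular, $1-U/d(x,y)$ is an $\eps$-tight lower bound for $\kappa(x,y)$.
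\item[(ii)] Given the order, $G$ can be preprocessed in time $\Ot\bigl((D\chi)^{O(1)}n\bigr)$. Afterwards, for any $x\neq y$ with $d(x,y)\leqslant D-2k$, an $\eps$-tight lower bound for $\kappa(x,y)$ is computed with probability at least $1-n^{-3}$ in time
\[
\Ot\Bigl((D\chi/\eps)^{O(D^2/\eps^2)}\Bigr).
\]
If $D\geqslant2k+4k/\eps$, this holds for all pairs $x\neq y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 prove (i). Steps 4--6 show how to explore $H'$ without constructing it, and prove (ii). Write $W=W_1(\mu_x^k,\mu_y^k)$ and $W'=W_1(n_x/N,n_y/N)$.

\step{Step 1: Transport as a matching problem.}
Each row of $Q/Z$ is within $n/Z$ of the same row of $P$ in total variation, and $\alpha$ was changed by at most $1/Z$. So $n_x/N$ is within $(kn+1)/Z$ of $\mu_x^k$, and likewise for $y$. Therefore
\begin{equation}\label{eq:round}
|W-W'|\leqslant2D(kn+1)/Z\leqslant\eps/8.
\end{equation}
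We claim that
\begin{equation}\label{eq:unfold}
\mat(H)=N(D-W').
\end{equation}
By Birkhoff's theorem, some bijection $\sigma:X\to Y$ has $\sum_pd(p,\sigma p)=NW'$. For each $p$, with $r=d(p,\sigma p)$, match $(p,i)$ to $(\sigma p,i+r)$ for $1\leqslant i\leqslant D-r$. This is a matching of size $N(D-W')$.

Conversely, let $f$ be optimal in \eqref{eq:dual} for $W'$, with values in $\{0,\dots,D\}$ on the atoms. Consider the set
\[
\{(p,i)\in X\times[D]:i\leqslant f(p)\}\ \cup\ \{(q,j)\in Y\times[D]:j>f(q)\}.
\]
If neither $(p,i)$ nor $(q,j)$ belongs to it, then $j-i<f(q)-f(p)\leqslant d(p,q)$, so they are not adjacent. The set is thus a vertex cover of $H$. Its size is $\sum_pf(p)+\sum_q(D-f(q))=N(D-W')$, which proves \eqref{eq:unfold}.

\step{Step 2: Covering the shells by blocks.}
If $(p,i)\in X_{h,t}$ and $(q,j)\in Y_{h,t}$, then $j-i\geqslant\ell(p,h)+\ell(q,h)\geqslant d(p,q)$. So each block is a complete bipartite subgraph of $H$, and $H'\subseteq H$.

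Conversely, let $(p,i)\sim(q,j)$ in $H$. By \eqref{eq:hub}, some $h$ has $\ell(p,h)+\ell(q,h)\leqslant j-i$. Then $t=i+\ell(p,h)$ lies between $i$ and $j$, and the edge belongs to the block $(h,t)$.

A vertex located at $u$ belongs only to blocks with $h\in L(u)$, and there are at most $\chi D$ of these. The degrees of $H'$ are therefore at most $\chi D\cdot9^{C\log(1/\eta)}=(D\chi/\eps)^{O(1)}$.

\step{Step 3: The loss from thinning.}
By K\H{o}nig's theorem, $H'$ has a vertex cover $S$ of size $\mat(H')$. Consider a block with two nonempty sides. If each side had at least $\eta s^2$ vertices outside $S$, then (T1) would give an edge of $H'$ that misses $S$. So one side has fewer than
\[
\eta s^2\leqslant4\eta\bigl(|X_{h,t}|+|Y_{h,t}|\bigr)
\]
vertices outside $S$. Adding these vertices to $S$, for every block, gives a vertex cover of $H$ by Step~2. Each of the $2DN$ vertices lies in at most $\chi D$ blocks, so
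\[
0\leqslant\mat(H)-\mat(H')\leqslant8\eta\chi D^2N=\eps N/8.
\]
Together with \eqref{eq:round} and \eqref{eq:unfold}, this gives \eqref{eq:main}.

\step{Step 4: A common factorization of all the measures.}
Give a walk the product of the entries of $Q$ along it as its weight. For $g\in V$ and $0\leqslant j\leqslant k$, define two functions on $V$:
\begin{itemize}
\item $F_{g,j}(v)$ is $Z-\lfloor\alpha Z\rfloor$ times the total weight of the $j$-step walks from $v$ to $g$ in which every vertex but the last is larger than $g$;
\item $B_{g,j}(v)$ is the total weight of the $(k-j)$-step walks from $g$ to $v$ in $G_g$.
\end{itemize}
For the lazy part, put $F_{g,*}=\lfloor\alpha Z\rfloor Z^k\delta_g$ and $B_{g,*}=\delta_g$. Cutting each $k$-step walk at the first visit to its smallest vertex gives
\begin{equation}\label{eq:factor}
n_v(u)=\sum_cF_c(v)B_c(u)\qquad\text{for all }u,v\in V,
\end{equation}
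where $c=(g,j)$ ranges over $V\times\{0,\dots,k,*\}$. Both $F_c(v)$ and $B_c(v)$ vanish unless $g\in L(v)$. So at most $(k+2)\chi$ indices $c$ are relevant to any vertex.

For each $g$, a breadth-first search of depth $D$ in $G_g$ finds all $v$ with $g\in L(v)$, together with $\ell(v,g)$. Extending walks one step at a time from $g$ computes the nonzero values of $F_{g,j}$ and $B_{g,j}$. These computations scan the adjacency list of $v$ only when $g\in L(v)$. In total they use $O(k\chi m)=O(k\chi^2n)$ operations on integers of $O(k\log Z)$ bits.

For each $c$, each $h\in V$ and $0\leqslant r\leqslant D$, let
\[
T_c=\{(u,b):u\in V,\ b\in[B_c(u)]\},\qquad T_{c,h,r}=\{(u,b)\in T_c:\ell(u,h)=r\}.
\]
We store each nonempty set of either kind as the sorted list of its vertices $u$, with the prefix sums of $B_c(u)$. The lists are kept in a search tree. A vertex occurs in at most $(k+2)\chi(\chi+1)$ lists, so all the lists are built within the stated preprocessing time. For each set we can now read its size, and binary search converts between an element and its rank. None of these data depend on $x$ or $y$.

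\step{Step 5: Local access to $H'$.}
By \eqref{eq:factor}, we may take
\[
X=\bigsqcup_c\ \{c\}\times[F_c(x)]\times T_c,
\]
where the atom $(c,a,u,b)$ is located at $u$. Then
\[
X_{h,t}=\bigsqcup_{c}\ \bigsqcup_{\substack{i\geqslant1,\ r\geqslant0\\ i+r\leqslant t}}\{c\}\times[F_c(x)]\times T_{c,h,r}\times\{i\}.
\]
Only the at most $(k+2)\chi D^2$ pieces with $F_c(x)>0$ need to be considered, and their sizes are known. The same holds for $Y_{h,t}$, with the condition $t+r\leqslant j$. Number the elements of each side consecutively from $0$, piece by piece, and write these numbers in base $s$. We use the resulting maps as the injections into $\mathbb Z_s^2$.

By Step~4, in time $\Ot((D\chi)^{O(1)})$ we can compute $s$, evaluate an injection, invert it or detect that a point has no preimage, or sample a uniform vertex of $H'$. To list the neighbors of a vertex, we go through its at most $\chi D$ blocks. In each block we enumerate the ball around its image in $\Gamma_s$ and take the preimages on the opposite side. We then remove duplicates. This takes time $\Ot((D\chi/\eps)^{O(1)})$.

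\step{Step 6: Evaluating the bound.}
Apply (T2) to $H'$ with $\theta=\eps/(16D)$, and let $\hat M$ be the median of $O(\log n)$ independent runs. With probability at least $1-n^{-3}$, we have $|\hat M-\mat(H')|\leqslant\eps N/8$. In that case \eqref{eq:main} shows that
\[
\hat U=D-\hat M/N+\eps/4\quad\text{satisfies}\quad W\leqslant\hat U\leqslant W+5\eps/8.
\]
So $1-\hat U/d(x,y)$ is an $\eps$-tight lower bound. The time bound follows from Steps 2 and 5.

The hubs of $x$ and $y$ give $d(x,y)$ by \eqref{eq:hub}, or show that it exceeds $D$. Finally, suppose that $d(x,y)>D-2k\geqslant4k/\eps$. Each walk moves at most $k$, so $|W-d(x,y)|\leqslant2k$ and $|\kappa(x,y)|<\eps/2$. Then $-\eps/2$ is an $\eps$-tight lower bound.
\end{proof}

Step~1 also explains the relation to RS-LB. A coupling of the atoms that puts mass $m_r$ on the $r$-th shell gives a matching of $H$ of size $N\sum_r(D-r)m_r$. The greedy construction of \cite{gzs} thus exhibits one matching of $H$, while Theorem~\ref{thm:main} approximates the largest. Algorithm~\ref{alg} summarizes the computation.

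\begin{algorithm}[t]
\caption{Thinned-shell bound for $\kappa(x,y)$}\label{alg}
\begin{algorithmic}[1]
\Require The tables of Step 4; vertices $x\neq y$ with $d(x,y)\leqslant D-2k$
\Ensure An $\eps$-tight lower bound, with probability at least $1-n^{-3}$
\State Compute $d(x,y)$ from \eqref{eq:hub}
\For{$O(\log n)$ independent runs}
\State Estimate $\mat(H')$ by (T2) with $\theta=\eps/(16D)$, answering its queries as in Step 5
\EndFor
\State $\hat M\gets$ the median of the estimates
\State \Return $1-(D-\hat M/N+\eps/4)/d(x,y)$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:classes}
Fix $k$, $\eps$ and a graph class $\mathcal C$. For weighted graphs in $\mathcal C$, $\eps$-tight lower bounds can be computed as follows, with failure probability at most $n^{-3}$ per pair.
\begin{enumerate}
\item[(i)] If $\mathcal C$ has bounded expansion, each pair takes time $\Ot(1)$ after preprocessing in time $\Ot(n)$. All edges together take time $\Ot(n)$.
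\item[(ii)] If $\mathcal C$ is nowhere dense and $\delta>0$, each pair takes time $O(n^\delta)$ after preprocessing in time $O(n^{1+\delta})$. All edges together take time $O(n^{1+\delta})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $D=2k+\lceil4k/\eps\rceil$ and the order from (T3), with a sufficiently small exponent in case (ii). The costs in Theorem~\ref{thm:main} are polynomial in $\chi$, and $m\leqslant\chi n$.
\end{proof}

\subsection{$1$-hop random walks}
For $k=1$ we can treat all graphs, with polynomial dependence on $1/\eps$. We shrink one measure of each edge by sampling, and then solve all the transport problems with one common kernel. Several ingredients are known. The sampling error of a transport cost is governed by the smaller support \cite{hsm}. Entropic transport needs only products with a kernel, and these can be batched \cite{cuturi,awr}. Low out-degree orientations and splitting by degree come from subgraph counting \cite{cn,ayz}.

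Let $\omega\in[2,3]$ be any constant such that $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations by a recursive bilinear algorithm over $\mathbb Q$.

\begin{theorem}[All edges for $1$-hop walks]\label{thm:onehop}
Let $k=1$, and let $G$ be any weighted graph, with degeneracy $\lambda$. With probability at least $1-1/n$, $\eps$-tight lower bounds for all edges can be computed in total time
\[
\eps^{-O(1)}\cdot\Ot\Bigl(\min\bigl\{\lambda^3m,\ m^{(\omega+5)/4}\bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $\mu_x=\mu_x^1$. It suffices to find, for each edge, a number $\hat W$ within $\eps/2$ of $W_1(\mu_x,\mu_y)$, and to return $1-\hat W-\eps/2$. Steps 1 and 2 reduce this to matrix--vector products. Steps 3 and 4 give two ways to compute the products, and we use the cheaper one.

\step{Step 1: Sampling one measure.}
There is an integer $\Lambda=O(\eps^{-2}\log n)$ with the following property. If $x\sim y$ and $\hat\mu_y$ is the empirical measure of $T\geqslant\Lambda\deg x$ independent samples from $\mu_y$, then
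\begin{equation}\label{eq:sample}
|W_1(\mu_x,\hat\mu_y)-W_1(\mu_x,\mu_y)|\leqslant\eps/8
\end{equation}
with probability at least $1-n^{-3}$.

To see this, let $\nu$ be any probability measure on $\mathcal N_1(y)$. Take $f$ optimal in \eqref{eq:dual} for $(\mu_x,\nu)$, with values in $\{0,1,2,3\}$ on $\mathcal N_1(x)$. The function $\bar f(v)=\min_{u\in\mathcal N_1(x)}(f(u)+d(u,v))$ is $1$-Lipschitz, equals $f$ on $\mathcal N_1(x)$, and is at least $f$ elsewhere. So $\bar f$ is also optimal. Hence, for every $\nu$, the maximum is attained in one fixed family of at most $4^{\deg x+1}$ functions. Each of them varies by at most $2$ on $\mathcal N_1(y)$. By Hoeffding's inequality, \eqref{eq:sample} fails with probability at most $2\cdot4^{\deg x+1}e^{-T\eps^2/128}$, which proves the claim.

We apply \eqref{eq:sample} once per edge and take a union bound. Different edges may therefore share samples.

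\step{Step 2: Reduction to products with a common kernel.}
Choose $\gamma=O(\eps^{-1}\log n)$ such that $\gamma\geqslant8\eps^{-1}\ln(4n^2)$ and $\beta=e^{-\gamma}$ is a power of $1/2$. Let $M$ be the $0/1$ adjacency matrix and $J$ the all-ones matrix, and put
\[
K=I+\beta M+\beta^2M^2+\beta^3J.
\]
Let $x\sim y$, and let $a$ and $b$ be probability vectors on $A\subseteq\mathcal N_1(x)$ and $B\subseteq\mathcal N_1(y)$. We have $d\leqslant3$ on $A\times B$, and the entries of $M^2$ are at most $n$. So
\begin{equation}\label{eq:kernel}
e^{-\gamma d(u,v)}\leqslant K_{uv}\leqslant4n\,e^{-\gamma d(u,v)}\qquad(u\in A,\ v\in B).
\end{equation}
For $p\in\mathbb R^B$, define
\[
z_u=\sum_{v\in B}K_{uv}e^{p_v},\qquad q_{uv}=\frac{K_{uv}e^{p_v}}{z_u},\qquad b'_v=\sum_{u\in A}a_uq_{uv},\qquad \Phi(p)=\langle b,p\rangle-\sum_{u\in A}a_u\ln z_u.
\]
Then $\nabla\Phi=b-b'$. The second derivative of $-\Phi$ along a vector in $[-1,1]^B$ is an average of variances of that vector, so it is at most $1$. By \eqref{eq:kernel}, we have $\Phi\leqslant3\gamma$ and $\Phi(0)\geqslant-\ln(4n^2)$.

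Let $\theta=\eps/36$ and start from $p=0$. In each round, compute a vector $g$ with $\|g-\nabla\Phi(p)\|_1\leqslant\theta$. Stop if $\|g\|_1<2\theta$, and otherwise add $\theta\operatorname{sign}(g)$ to $p$. In the second case $\langle\nabla\Phi,\operatorname{sign}(g)\rangle\geqslant\theta$, so $\Phi$ increases by at least $\theta^2/2$. The process stops after $O(\gamma/\theta^2)$ rounds. At that point $\|b-b'\|_1\leqslant3\theta$, and hence $|W_1(a,b)-W_1(a,b')|\leqslant9\theta/2=\eps/8$.

Put $\Psi=\langle b',p\rangle-\sum_ua_u\ln z_u$. Since $p_v-\ln z_u=\ln q_{uv}-\ln K_{uv}$, inequality \eqref{eq:kernel} gives
\[
\gamma d(u,v)+\ln q_{uv}-\ln(4n)\ \leqslant\ p_v-\ln z_u\ \leqslant\ \gamma d(u,v).
\]
Average the right inequality against an optimal coupling of $a$ and $b'$. Average the left one against the coupling $a_uq_{uv}$, using that each row of $q$ has entropy at most $\ln n$. We obtain
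\[
\gamma W_1(a,b')-\ln(4n^2)\leqslant\Psi\leqslant\gamma W_1(a,b').
\]
Let $\hat W$ be $\Psi/\gamma$, evaluated with error at most $\eps/8$. Then $|\hat W-W_1(a,b)|\leqslant3\eps/8$. With \eqref{eq:sample}, the total error is at most $\eps/2$.

Each round needs one product with the submatrix $K[A,B]$ and one with its transpose. All entries are nonnegative, so a small relative error in an input vector causes at most the same relative error in the product. Also $|p_v|=O(\gamma/\theta)$ throughout. We may therefore round the vectors to fixed-point numbers of $\eps^{-O(1)}\log n$ bits and multiply exactly. We run the rounds for all edges in step. It remains to choose $a$ and $b$ for each edge, and to bound the cost of one round.

\step{Step 3: Graphs of small degeneracy.}
Orient $G$ with out-degrees at most $\lambda$. For an edge $x\to y$, take $a=\mu_x$ and $A=\mathcal N_1(x)$. Let $b$ be the empirical measure of $\Lambda\deg x$ samples from $\mu_y$, and $B$ its support. Since $\sum_{x\to y}\deg x\leqslant2\lambda m$, the sum of $|A|+|B|$ over all edges is $O(\Lambda\lambda m)$.

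Let $R_{uv}=1$ if $u\to v$, and $R_{uv}=0$ otherwise. Then $M=R+R^\top$, and
\[
K=S+\beta^2RR^\top+\beta^3J,\qquad S=I+\beta M+\beta^2\bigl(R^2+(R^\top)^2+R^\top R\bigr).
\]
The submatrix $(RR^\top)[A,B]$ equals $R[A,V]\,R[B,V]^\top$, and its two factors have at most $\lambda(|A|+|B|)$ nonzero entries. So the terms $RR^\top$ and $J$ cost $O(\Lambda\lambda^2m)$ operations over all edges.

There are at most $\lambda m$ triples $u\to w\to v$ and at most $\lambda m$ triples $u\leftarrow w\to v$. So $S$ has $O(\lambda m)$ nonzero entries, and we store it explicitly. For the edge $x\to y$, we list the nonzero entries of $S[A,B]$ one row $u\in A$ at a time.
\begin{itemize}
\item If $x\to u$, we look up the $|B|$ entries. There are at most $\lambda$ such rows, so this costs $\Ot(\Lambda\lambda^2m)$ over all edges.
\item If $u=x$ or $u\to x$, we scan all nonzero entries of row $u$ of $S$. A fixed $u$ allows at most $\lambda+1$ choices of $x$, and then at most $\lambda$ choices of $y$. So this costs $\Ot(\lambda^3m)$ over all edges.
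\end{itemize}
One round therefore takes $\Ot(\Lambda\lambda^3m)$ operations.

\step{Step 4: Arbitrary graphs.}
For each power of two $s\leqslant n$, let $E_s$ be the set of edges whose smaller endpoint degree lies in $[s,2s)$. Let $V_s$ be the set of vertices of degree at least $s$. Then
\begin{equation}\label{eq:count}
|V_s|\leqslant2m/s,\qquad|E_s|\leqslant\min\{m,\,2m^2/s^2\}.
\end{equation}
We treat each $s$ separately. Assign to $z\in V_s$ the measure $\mu_z$ if $\deg z<2s$, and otherwise the empirical measure of $2\Lambda s$ samples from $\mu_z$. Its support $A_z$ has size at most $2\Lambda s$. Every edge of $E_s$ has an endpoint of degree less than $2s$, whose measure is exact, so Step~1 applies. We must multiply $K[A_x,A_y]$ by a vector for both orientations $(x,y)$ of each edge of $E_s$.

Let $\tau=m^{(\omega-1)/4}$, and let $V_+$ be the set of vertices of degree greater than $\tau$. Then $|V_+|\leqslant2m/\tau$. A row of $K$ is computed in $O(m)$ operations, so we can store $K[V_+,V]$ at cost $O(m^2/\tau)$.

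First consider the rows $A'=A_x\setminus V_+$ and the columns $B'=A_y\setminus V_+$. The matrices $M[A',V]$ and $M[V,B']$ have $O(\Lambda s\tau)$ nonzero entries, so a product with $K[A',B']$ costs $O(\Lambda s\tau)$. By \eqref{eq:count}, we have $s|E_s|=O(m^{3/2})$. The total for these products is $O(\Lambda m^{3/2}\tau)$.

The rest of $K[A_x,A_y]$ consists of a submatrix of $K[A_x,V_+]$ and a submatrix of $K[V_+,A_y]$. Pad the vectors with zeros, and group the products that use the same matrix. If $z$ meets $e_z$ edges of $E_s$, we must multiply $K[A_z,V_+]$ and its transpose by matrices with $e_z$ columns. Cut all these matrices into $t\times t$ blocks, where $t=\lceil\min\{s,2m/s\}\rceil$. Note that $t\leqslant s$ and $t=O(\sqrt m)=O(m/\tau)$. By \eqref{eq:count},
\[
\sum_{z\in V_s}\lceil e_z/t\rceil\leqslant|V_s|+2|E_s|/t=O(m/s).
\]
So these products cost
\[
O\Bigl(\frac{\Lambda s}{t}\cdot\frac{m}{\tau t}\cdot\frac ms\cdot t^\omega\Bigr)=O\Bigl(\frac{\Lambda m^{1+\omega/2}}{\tau}\Bigr).
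\]
With our choice of $\tau$, all three costs are $O(\Lambda m^{(\omega+5)/4})$. Summing over the $O(\log n)$ values of $s$ completes the proof.
\end{proof}

One may take $\omega<2.372$ \cite{vxxz}, which gives an exponent below $1.843$. The recently announced bound $9/4$ on the matrix multiplication exponent \cite{openai} lowers it to $29/16+o(1)$. The bound $\Ot(\lambda^3m)$ does not use fast matrix multiplication.

\section{Theoretical Evaluation}
We compare the new bounds with earlier methods in the worst case; no experiments are reported. We then give two reductions that indicate how far the results can be extended.

\paragraph{Tightness.}
Take the planar graph with edges $xy$, $xu_1$, $xu_2$, $yv_1$, $yv_2$, $u_1v_1$, $u_2v_1$, $u_2v_2$, with unit weights, $k=1$ and $\alpha=1/4$. Both measures are uniform on four points, and they share $x$ and $y$. Moving $u_i$ to $v_i$ is optimal, so $\kappa(x,y)=1/2$. If the algorithm of \cite{gzs} scans $(u_2,v_1)$ first in shell $1$, it must send $u_1$ to $v_2$ at distance $3$. It then returns $0$ for every shell depth $l\geqslant1$. Our bounds lie in $[1/2-\eps,1/2]$.

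\paragraph{Computational cost.}
A method that reads both neighborhoods for every edge needs time $\Omega(\sum_v(\deg v)^2)$. This applies to \cite{gzs,mn,micaletto}, and it is $\Omega(n^2)$ on any graph with a vertex of linear degree. If such a graph is planar, Corollary~\ref{cor:classes} takes time $\Ot(n)$ for every fixed $k$ and $\eps$. For $k=1$, Theorem~\ref{thm:onehop} takes time $\Ot(n)$ on all graphs of bounded degeneracy, which include Barab\'asi--Albert graphs with a fixed attachment parameter. On graphs of bounded degree there is no gain, since exact computation is already linear for fixed $k$.

The first reduction concerns the graph classes in Corollary~\ref{cor:classes}.

\begin{proposition}\label{prop:triangle}
Fix $\alpha$, and let $\mathcal C$ be closed under subgraphs and not nowhere dense. There are $k$ and $\eps$ such that triangle detection in a graph with $m$ edges reduces, in linear time, to computing $\eps$-tight lower bounds on all edges of weighted graphs in $\mathcal C$ with $O(m)$ edges in total.
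\end{proposition}

\begin{proof}
For some $r\geqslant1$, the class $\mathcal C$ contains the result of replacing every edge of an arbitrary graph by a path of length exactly $r$ \cite{sparsity,dkt}. Doubling $r$ preserves this property, so we assume $r\geqslant2$.

Take three copies $v_1,v_2,v_3$ of each vertex $v$ of the input graph. For each ordered adjacent pair $(u,v)$, join $u_1$ to $v_2$ and $u_2$ to $v_3$ by paths of length $r$. Also join $u_1$ to $v_3$ by a path $p_0,\dots,p_{4r}$. The components of the resulting graph lie in $\mathcal C$. We have $d(u_1,v_3)=2r$ if $uv$ lies in a triangle, and $d(u_1,v_3)=4r$ otherwise.

Put $k=2r-1$, $x=p_k$ and $y=p_{k+1}$. Give $p_ip_{i+1}$ the weight $\rho^{|i-k|}$, where $\rho$ is a large constant, and give the edges of the short paths weight $1$. The walks from $x$ and $y$ end at $p_0$ and $p_{4r-1}$ respectively, each with probability at least $1-k/\rho$. For large $\rho$, the distance $W_1(\mu_x^k,\mu_y^k)$ is therefore within $(1-\alpha)/4$ of
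\[
W^*=W_1\bigl(\alpha\delta_x+(1-\alpha)\delta_{p_0},\ \alpha\delta_y+(1-\alpha)\delta_{p_{4r-1}}\bigr).
\]
If $uv$ lies in a triangle, then $W^*\leqslant\alpha+(1-\alpha)(2r+1)$. Otherwise the long path is a shortest path, and $f=d(p_0,\cdot)$ gives $W^*\geqslant\alpha+(1-\alpha)(4r-1)$. The two values differ by at least $2(1-\alpha)$, so $\eps=(1-\alpha)/2$ separates the cases.
\end{proof}

Thus, unless triangles can be detected in randomized almost-linear time, the nowhere dense classes are exactly the subgraph-closed classes for which Corollary~\ref{cor:classes}(ii) holds for all $k$ and $\eps$. The second reduction concerns exact computation.

\begin{proposition}\label{prop:ov}
Given $a_1,\dots,a_t,b_1,\dots,b_t\in\{0,1\}^q$, one can build in time $O(tq)$ an unweighted graph with the following properties. It has an order of $D$-width at most $q+3$ for every $D$. For $k=1$, it has edges $x_iy$ with
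\[
\kappa(x_i,y)=(1-\alpha)\Bigl(\frac{t_i+2}{2t+2}-1\Bigr),\qquad t_i=|\{j:\langle a_i,b_j\rangle\neq0\}|.
\]
\end{proposition}

\begin{proof}
Create a vertex for each vector and for each coordinate that is used, and join each vector to its nonzero coordinates. Add vertices $x_i\sim a_i$. Add a vertex $y$ adjacent to all $x_i$, all $b_j$ and two new leaves. Deleting $y$ and the coordinates leaves components with at most two vertices. Placing the deleted vertices first therefore gives the required order.

The measure $\mu_y^1$ gives mass $(1-\alpha)/(2t+2)$ to each neighbor of $y$. The mass $(1-\alpha)/2$ of $\mu_{x_i}^1$ at $a_i$ exactly fills $x_i,b_1,\dots,b_t$, at cost $(1-\alpha)(1+3t-t_i)/(2t+2)$. Couple the remaining mass, at $x_i$ and $y$, in any way with the remaining demand. Along every move of this plan, $f=d(a_i,\cdot)$ increases by exactly the distance travelled. So the plan is optimal, and its second part costs $\alpha+(1-\alpha)/2$. Adding the two costs gives the formula.
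\end{proof}

For $q=t^{o(1)}$ and fixed $\eps$, both of our theorems handle these graphs in time $t^{1+o(1)}$. An exact algorithm of the same speed would solve the Orthogonal Vectors problem in almost-linear time. Both propositions are reductions only, and the results of Section~3 use no hardness assumption.

\section{Concluding Remarks}
We have replaced the greedy residual-shell bound by a lower bound of prescribed accuracy. For every fixed $k$, it is computed on all edges in almost-linear time on nowhere dense classes. For $k=1$, it is computed in truly subquadratic time on all graphs. The cost in Theorem~\ref{thm:main} grows exponentially with $D^2/\eps^2$, so that result is asymptotic in nature. Two questions remain open for $k\geqslant2$: whether the dependence on $1/\eps$ can be made polynomial, and whether subquadratic time is possible on arbitrary graphs.

\end{document}
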